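\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dn}{\partial_{\nu_L}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\allowdisplaybreaks

\begin{document}

\title[Switching off a boundary control]
{Switching off a Dirichlet boundary control for fractional diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a Dirichlet boundary control for a fractional diffusion
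equation of order $0<\alpha<1$ can vanish at the final time, if it has to
produce a very regular state exactly. The answer depends on the denominator of
$\alpha$. First suppose that the boundary and the coefficients are analytic, or
that the controls have finitely many $H^{3/2}$ spatial profiles. We find the
sharp Gevrey order of the states produced by controls which vanish to infinite
order. If $2/\alpha$ is not an integer, it follows that such a control is
determined by the final state and cannot produce an eigenfunction. Next we show
that both conclusions fail if $1/\alpha$ is an integer and the data are smooth.
For the Laplacian on an interval, these are the only exceptional orders.
Finally we find the sharp exponential rate of vanishing for final states in the
domain of every power of the elliptic operator.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\Omega\subset\R^d$ is a bounded domain whose boundary $\Gamma$ is
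of class $C^2$, the set $\Gamma_0\subset\Gamma$ is open and non-empty, $T>0$
and $0<\alpha<1$. Our subject is the control system
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_t^\alpha u+\LL u=0&\text{in }\Omega\times(0,T),\\
u=g&\text{on }\Gamma\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\partial_t^\alpha$ is the Caputo derivative, $\LL$ is a symmetric
elliptic operator and $g$ vanishes outside $\Gamma_0$. We refer to \cite{ks},
\cite{pd} and \cite{sk} for the basic theory of this model of slow diffusion.

Fujishiro \cite{fu} proved that \eqref{eq:sys} is approximately controllable in
$L^2(\Omega)$; see \cite{fy} for interior controls. Both classes of controls in
\cite{fu} are switched off at $t=T$. The first is
$C_0^\infty(\Gamma_0\times(0,T))$. The second carries a factor $(T-t)^2$, and
matches finitely many components of the target exactly. This leads to the
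following question.

\medskip
\emph{How fast can a control be switched off at $t=T$, if it has to match all
the components of a target as simple as an eigenfunction, or zero?}
\medskip

For the heat equation with smooth data there is no restriction. By null
controllability \cite{lr}, an eigenfunction can be produced at time $T/2$ and
then left to decay. We show that for $\alpha<1$ the answer is arithmetic. For
the Laplacian on an interval, an eigenfunction can be reached by a control
vanishing to infinite order at $T$ if and only if
$\alpha\in\{1/2,1/3,1/4,\dots\}$. For every other order, the single profile
$u(\cdot,T)$ determines the whole history of such a control. For analytic data
in any dimension we prove the same statements, except at the orders
$2/3,2/5,2/7,\dots$, which turn out to be critical. These facts come with two
sharp thresholds, both discontinuous at every rational $\alpha$.

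The known obstructions to exact controllability are of another kind. L\"u and
Zuazua \cite{lz} proved that fractional systems are not controllable to
permanent rest. Chorfi, Et-tahri and Maniar \cite{cem} proved that some initial
states cannot be driven to zero at time $T$ by bounded localized controls; they
also describe an earlier result of Pandolfi for compactly supported controls.
Closer to our uniqueness statements are the works on the memory effect by
Kinash and Janno \cite{kj}, Janno and Kian \cite{jk} and Yamamoto \cite{ya}.
They recover past data from observations on a later time interval. In \cite{jk}
and \cite{ya} the source is inactive on that interval, and conditions such as
$\alpha k\notin\N$ already occur in \cite{jk}. Here only one instant is
observed, and the control may act up to that instant. We know of no earlier
result on the admissible rate of vanishing, or on its dependence on $\alpha$.

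Several of our tools are classical. Cases (a) and (b) of Proposition
\ref{pr:uni} are variants of the theorems of Carlson and Fuchs \cite{fc}.
Section \ref{sec:ell} uses Holmgren's duality, Ovsyannikov's iteration and
Rellich's identity. The series defining our controls are modelled on the
flatness method \cite{lmr}. The appendix combines an inequality of Lebeau and
Robbiano \cite{lr} with a telescoping argument in the manner of Miller
\cite{mi}.

The results are stated in Section \ref{sec:main}. Section \ref{sec:rep}
expresses the final state through an entire function $F$ attached to the
control. Section \ref{sec:uni} shows that $F$ cannot decay too fast, while
Section \ref{sec:ell} shows that a regular final state forces $F$ to decay.
Section \ref{sec:con} constructs the extremal time profiles, and Section
\ref{sec:proof} assembles the proofs. The appendix solves an interpolation
problem for the eigenfunctions.

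\section{Main results}\label{sec:main}

As in \cite{fu}, we take $\LL u=-\operatorname{div}(\mathbf a\nabla u)+cu$. The
real symmetric matrix $\mathbf a\in C^1(\overline\Omega)$ is uniformly positive
definite, and $0\le c\in C(\overline\Omega)$. Let $L$ be $\LL$ with domain
$\Dom(L)=H^2(\Omega)\cap H_0^1(\Omega)$. Its eigenvalues are
$0<\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions
$\varphi_j$. We put $\dn=\mathbf a\nu\cdot\nabla$, where $\nu$ is the outward
unit normal, and recall that
\begin{equation}\label{eq:weyl}
\lambda_j\ge bj^{2/d},\qquad \|\dn\varphi_j\|\le C\lambda_j .
\end{equation}
Here and below, $C$ and $b$ are positive constants which may change from line
to line. Norms of functions without a subscript are $L^2$-norms on $\Omega$ or
$\Gamma$. Functions may be complex valued, and $(\cdot,\cdot)$ and
$\langle\cdot,\cdot\rangle$ are the \emph{bilinear} $L^2$-pairings on $\Omega$
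and $\Gamma$. Functions on $\Gamma_0$ are extended by zero.

A \emph{control} is an element $g$ of $L^\infty(0,T;L^2(\Gamma_0))$. With the
Mittag-Leffler function
$E_{\alpha,\alpha}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\alpha)$, set
$e_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$. The weak
solution of \eqref{eq:sys} is given by
\begin{equation}\label{eq:sol}
(u(\cdot,t),\varphi_j)
=-\int_0^te_{\lambda_j}(\tau)\langle g(\cdot,t-\tau),\dn\varphi_j\rangle d\tau,
\end{equation}
and lies in $C([0,T];L^2(\Omega))$ by \cite[Proposition 4.1]{fu}. We say that
$g$ is \emph{flat} if $\|g(\cdot,t)\|\le C_N(T-t)^N$ for every $N$. We say that
$g$ has \emph{rate} $\kappa>0$ if
\[
\|g(\cdot,t)\|\le C\exp\bigl(-b(T-t)^{-\kappa}\bigr)
\]
for some $C,b>0$. We use three classes of targets,
\[
\EE=\operatorname{span}\{\varphi_j\}\ \subset\
\GG^\sigma=\bigcup_{b>0}\Dom\bigl(\exp(bL^{1/(2\sigma)})\bigr)\ \subset\
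\Dom(L^\infty)=\bigcap_k\Dom(L^k).
\]
The first consists of finite sums, and the second is the Gevrey class of order
$\sigma>0$ associated with $L$.

For rational $\alpha$, write $\alpha=m/n$ in lowest terms. For irrational
$\alpha$, we agree that $1/n=0$. The two thresholds are
\[
\sigma_\alpha=D+\frac\alpha2,\qquad \kappa_\alpha=\frac{\alpha}{2D},
\qquad\text{where }D=1-\frac1n .
\]
Observe that $\sigma_\alpha>1$ exactly when $2/\alpha\notin\N$.

For the first theorem, the values of the control lie in a space $X$ which
satisfies one of the following conditions.

\begin{itemize}
\item[(A)] $X=L^2(\Gamma_0)$, the boundary $\Gamma$ is real analytic, and
$\mathbf a$, $c$ are real analytic in a neighbourhood of $\Gamma$.
\item[(B$_\sigma$)] $X\ne\{0\}$ is a Banach space continuously embedded in
$H^{3/2}(\Gamma)\cap L^2(\Gamma_0)$, and
\begin{equation}\label{eq:B}
\|\phi\|_{H^1(\Gamma)}\le R\|\phi\|+Ce^{-bR^{1/\sigma}}\|\phi\|_X,
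\qquad \phi\in X,\ R>0.
\end{equation}
\end{itemize}

Condition (B$_\sigma$) asks nothing more of $\Gamma$ and $\LL$. It holds for all
$\sigma\ge1$ if $X$ is a non-zero finite dimensional subspace of
$H^{3/2}(\Gamma)\cap L^2(\Gamma_0)$, so it is no restriction when $d=1$. For
$\sigma>1$, another example is the space of functions supported in a fixed
closed coordinate ball of $\Gamma_0$ with $e^{b|\xi|^{1/\sigma}}\hat\phi\in L^2$.

\begin{thm}\label{th:gev}
Let $\sigma\ge1$, and assume {\rm(A)} or {\rm(B$_\sigma$)}. A non-zero flat
control $g\in L^\infty(0,T;X)$ with $u(\cdot,T)\in\GG^\sigma$ exists if and only
if $\sigma\ge\sigma_\alpha$.

In particular, let $2/\alpha\notin\N$, and assume {\rm(A)} or
{\rm(B$_\sigma$)} with $1\le\sigma<\sigma_\alpha$. Then flat controls in
$L^\infty(0,T;X)$ are determined by their final states, and reach no non-zero
element of $\EE$.
\end{thm}

The second threshold requires no additional assumption.

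\begin{thm}\label{th:rate}
A non-zero control of rate $\kappa$ with $u(\cdot,T)\in\Dom(L^\infty)$ exists if
and only if $\kappa<\kappa_\alpha$.
\end{thm}

The next result shows that the orders $1/n$ are true exceptions. It also shows
that flatness in Theorem \ref{th:gev} cannot be replaced by a finite order of
vanishing.

\begin{thm}\label{th:ex}
Let $\Gamma$ be of class $C^\infty$ and $\mathbf a,c\in C^\infty(\overline\Omega)$.
\begin{itemize}
\item[(i)] Let $\alpha=1/n$ and $\kappa<\kappa_\alpha=1/(2n-2)$. Then every
$u_1\in\EE$, including $u_1=0$, is the final state of a non-zero control of rate
$\kappa$.
\item[(ii)] For every $\alpha\in(0,1)$ and $N\in\N$, there is a non-zero control
with $\|g(\cdot,t)\|\le C(T-t)^N$ and $u(\cdot,T)=0$.
\end{itemize}
\end{thm}

Away from its pole, the fundamental solution vanishes like
$\exp(-bt^{-\alpha/(2-\alpha)})$ as $t\to0$ (see \cite{ek}). Thus the rate
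$\alpha/(2-\alpha)$ corresponds to the familiar weight $e^{-b/(T-t)}$ for the
heat equation. Since $\alpha/(2-\alpha)<\kappa_\alpha$ is equivalent to
$\alpha<2/n$, Theorems \ref{th:rate} and \ref{th:ex} give the following.

\begin{cor}
Let the data be smooth as in Theorem \ref{th:ex}, and let $0\ne u_1\in\EE$. Then
$u_1$ is reached by a control of rate $\alpha/(2-\alpha)$ if and only if
$1/\alpha\in\N$.
\end{cor}

For $\alpha=2/n$ with $n$ odd, we have $\sigma_\alpha=1$, and Theorem
\ref{th:gev} says nothing about targets in $\EE$. We settle these orders in the
model case.

\begin{thm}\label{th:int}
Let $\Omega=(0,\pi)$, $\LL=-\partial_x^2$ and $u_1\in\EE$. A non-zero flat
control with $u(\cdot,T)=u_1$ exists if and only if $1/\alpha\in\N$. In
particular, flat controls are determined by their final states if and only if
$1/\alpha\notin\N$.
\end{thm}

\begin{rem}
Two questions are left open. We do not know whether Theorem \ref{th:int} extends
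to other domains and operators when $\alpha=2/n$ with $n$ odd. Nor do we know
whether Theorem \ref{th:gev} holds for $X=L^2(\Gamma_0)$ and $d\ge2$ without
analyticity.
\end{rem}

\section{Representation of the final state}\label{sec:rep}

For a bounded function $h$ on $(0,T)$, scalar or vector valued, we put
\[
F_h(\lambda)=\int_0^Te_\lambda(t)h(t)dt .
\]
We use the following facts from \cite[Theorems 1.4 and 1.6]{pd}:
\begin{align}
|E_{\alpha,\alpha}(-z)|&\le C/(1+|z|),&&\re z\ge0,\label{eq:ml1}\\
E_{\alpha,\alpha}(-s)&=\sum_{k=1}^Kd_ks^{-k}+O(s^{-K-1}),&&s>0,\ K\in\N,
\label{eq:ml2}
\end{align}
with certain constants $d_k$. Thus $F_h$ is entire and bounded on
$\re\lambda\ge0$. For a control $g$, we write $F=F_h$ with $h(t)=g(\cdot,T-t)$.
Then \eqref{eq:sol} reads
\begin{equation}\label{eq:fin}
(u(\cdot,T),\varphi_j)=-\langle F(\lambda_j),\dn\varphi_j\rangle .
\end{equation}
Let $\Lambda\phi$ be the solution of $\LL w=0$, $w|_\Gamma=\phi$. By the appendix
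of \cite{fu}, $\Lambda$ is bounded from $L^2(\Gamma)$ to $H^{1/2}(\Omega)$ and
from $H^{3/2}(\Gamma)$ to $H^2(\Omega)$, and
\begin{equation}\label{eq:lam}
(\Lambda\phi,LV)=-\langle\phi,\dn V\rangle,\qquad V\in\Dom(L).
\end{equation}

\begin{prop}\label{pr:rep}
{\rm(i)} If $g$ is flat and $u(\cdot,T)\in\Dom(L^\infty)$, then
$\|F(\lambda)\|=O(\lambda^{-K})$ as $\lambda\to+\infty$, for every $K$.

{\rm(ii)} Let $u(\cdot,T)\in\GG^\sigma$ with $\sigma\ge1$. Then there are
$L^2(\Omega)$-valued functions $W$ and $f$, bounded and continuous on
$\re\lambda\ge0$ and holomorphic inside, such that
$\|f(\lambda)\|\le C\exp(-b|\lambda|^{1/(2\sigma)})$ and
\begin{equation}\label{eq:W}
(W(\lambda),(L-\lambda)V)=(f(\lambda),V)-\langle F(\lambda),\dn V\rangle,
\qquad V\in\Dom(L).
\end{equation}
\end{prop}

\begin{proof}[\bf Proof]
Write $u_j=(u(\cdot,T),\varphi_j)$ in this proof.

(i) By \eqref{eq:ml2} and flatness,
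$F(\lambda)=\sum_{l=1}^K\phi_l\lambda^{-l}+O(\lambda^{-K-1})$ in $L^2(\Gamma)$
for every $K$. Suppose that $\phi_l=0$ for $l<k$. Then \eqref{eq:weyl},
\eqref{eq:fin} and \eqref{eq:lam} give
\[
\lambda_j^{k-1}u_j=(\Lambda\phi_k,\varphi_j)
+\sum_{l=k+1}^K\lambda_j^{k-l}(\Lambda\phi_l,\varphi_j)+O(\lambda_j^{k-1-K}).
\]
Taking $K$ large, we find $\Lambda\phi_k\in\Dom(L)$. Hence
$(L\Lambda\phi_k,V)=-\langle\phi_k,\dn V\rangle$ for $V\in\Dom(L)$. The choice
$V\in C_0^\infty(\Omega)$ shows that $L\Lambda\phi_k=0$. The traces $\dn V$ are
dense in $L^2(\Gamma)$, so $\phi_k=0$. By induction all the $\phi_k$ vanish.

(ii) Write $u(\cdot,T)=\psi(L)w$ with $w\in L^2(\Omega)$ and
$\psi(\lambda)=\exp(-b\lambda^{1/(2\sigma)})$. Put
\[
W_0(\lambda)=\int_0^Te_\lambda(t)u(\cdot,T-t)dt,\qquad
W_1(\lambda)=\sum_j\frac{\psi(\lambda_j)-\psi(\lambda)}{\lambda_j-\lambda}
(w,\varphi_j)\varphi_j .
\]
The difference quotients are bounded uniformly in $j$ and $\re\lambda\ge0$,
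because $\psi$ is bounded and holomorphic in the half-plane and
$\lambda_j\ge\lambda_1$. The Laplace transform of $e_\lambda$ is
$(p^\alpha+\lambda)^{-1}$, whence
$(\lambda_j-\lambda)\,e_\lambda*e_{\lambda_j}=e_\lambda-e_{\lambda_j}$. Together
with \eqref{eq:sol} and \eqref{eq:fin}, this gives
\[
(\lambda_j-\lambda)(W_0(\lambda),\varphi_j)
=-\langle F(\lambda),\dn\varphi_j\rangle-u_j .
\]
Therefore $W=W_0+W_1$ and $f=-\psi(\lambda)w$ satisfy \eqref{eq:W} for
$V=\varphi_j$, and by density for all $V\in\Dom(L)$.
\end{proof}

\section{Uniqueness for scalar controls}\label{sec:uni}

\begin{prop}\label{pr:uni}
Let $h\in L^\infty(0,T)$ be scalar. Assume that $h(t)=O(t^N)$ as $t\to0$ and
$F_h(\lambda)=O(\lambda^{-N})$ as $\lambda\to+\infty$, for every $N$. Then $h=0$
in each of the following cases.
\begin{itemize}
\item[(a)] $|F_h(\lambda)|\le C\exp(-b\lambda^{1/(2\sigma)})$ for $\lambda>0$,
where $0<\sigma<\sigma_\alpha$.
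\item[(b)] $|h(t)|\le C\exp(-bt^{-\kappa_\alpha})$.
\item[(c)] $\alpha=2/n$ with $n$ odd, and $F_h(k^2)=0$ for
$k=k_0,k_0+2,k_0+4,\dots$, where $k_0>0$.
\end{itemize}
\end{prop}

In this section and in Section \ref{sec:con} there is no space variable, and we
write $z=x+iy$. For any $h\in L^\infty(0,T)$, define the Mellin transforms
\[
H(z)=\int_0^Th(t)t^{-\alpha z-1}dt,\qquad
\widetilde F(z)=\int_0^\infty F_h(\lambda)\lambda^zd\lambda .
\]
For $-1<x<0$, we have
$\int_0^\infty E_{\alpha,\alpha}(-s)s^zds=\Gamma(1+z)\Gamma(-z)/\Gamma(-\alpha z)$
(see \cite[Section 1.8]{ks}). In this strip, Fubini's theorem and the reflection
formula give
\begin{equation}\label{eq:mel}
\widetilde F(z)=\alpha\frac{\Gamma(1+z)\Gamma(1-z)}{\Gamma(1-\alpha z)}H(z)
=\Gamma(1+\alpha z)\frac{\sin\pi\alpha z}{\sin\pi z}H(z).
\end{equation}
The arithmetic of $\alpha$ enters through the common zeros of the two sines.
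They are the zeros of
\[
S(z)=n\sin(\pi z/n),
\]
where $S(z)=\pi z$ for irrational $\alpha$. We also need Stirling's formula in
the following form, for fixed $a>0$:
\begin{equation}\label{eq:st}
|\Gamma(1+az)|=(1+|z|)^{ax+1/2}\,e^{-\pi a|y|/2+O(1+x)},\qquad x\ge0 .
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{pr:uni}]
{\bf Step 1.}
Under our assumptions, $H$ is entire and bounded on vertical strips, and
$\widetilde F$ is holomorphic in $x>-1$. By \eqref{eq:mel},
\begin{equation}\label{eq:G}
G(z):=\frac{S(z)}{\sin\pi\alpha z}\widetilde F(z)
=\frac{S(z)}{\sin\pi z}\Gamma(1+\alpha z)H(z),\qquad x>-1.
\end{equation}
A pole of $G$ would have to be a zero of both sines, and $S$ cancels these
zeros. So $G$ is holomorphic. By the second expression and \eqref{eq:st}, the
function
\[
G_1(z)=\frac{G(z)}{(1+z)\Gamma(1+2\sigma_\alpha z)}
\]
is bounded on the imaginary axis.

\noindent{\bf Step 2.}
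In case (a), we have $|\widetilde F(z)|\le C^{1+x}(1+x)^{2\sigma x}$ for $x\ge0$.
Since $1/n\le\alpha$, the first expression in \eqref{eq:G} gives
\[
|G_1(z)|\le C^{1+|z|}(1+|z|)^{-2(\sigma_\alpha-\sigma)x}.
\]
In case (b), we have $|H(z)|\le C^{1+x}(1+x)^{2Dx}$ for $x\ge0$, and the second
expression gives
\[
|G_1(z)|\le C^{1+x}\Bigl(\frac{1+x}{1+|z|}\Bigr)^{2Dx}.
\]
Both bounds hold outside the discs of radius $1/4$ centred at the zeros of the
relevant sine. By the maximum principle, $G_1$ is of exponential type in
$x\ge0$.

Fix $a>0$. In both cases $e^{az}G_1(z)$ is bounded on a ray
$\arg z=\theta\in(0,\pi/2)$, provided $\theta$ is close enough to $\pi/2$. This
ray divides the half-plane into two sectors of opening less than $\pi$. By the
Phragm\'en--Lindel\"of principle, $e^{az}G_1$ is bounded in each of them. Being
bounded in the half-plane, it satisfies $|e^{az}G_1(z)|\le\sup_{y}|G_1(iy)|$.
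Letting $a\to\infty$, we get $G_1=0$. Hence $H=0$ and $h=0$.

\noindent{\bf Step 3.}
In case (c), we have $\sigma_\alpha=1$ and $n\widetilde F(z)=2\cos(\pi z/n)G(z)$.
The second expression in \eqref{eq:G} gives
$|G(z)/\Gamma(2z)|\le C(1+|y|)^{1-x}$, locally uniformly in $x\ge3$. Thus
\[
\omega(r)=\frac1{2\pi i}\int_{\re z=x}\frac{G(z)}{\Gamma(2z)}r^{2z-1}dz,
\qquad r>0,
\]
does not depend on $x\ge3$, and $|\omega(r)|\le Cr^5$. Taking $x$ large shows
that $\omega$, extended by zero, belongs to $C^\infty(\R)$. Put $\eta=\pi/(2n)$.
By Fubini's theorem and Mellin inversion,
\begin{equation}\label{eq:om}
\sum_\pm\int_0^\infty\exp(-ke^{\pm i\eta}r)\omega(r)dr=nk^2F_h(k^2),\qquad k>0.
\end{equation}
It suffices to prove $\omega=0$. Suppose otherwise, and let
$r_0=\min\operatorname{supp}\omega$. Multiply \eqref{eq:om} by $e^{k\zeta}$ and
sum over $k=k_0,k_0+2,\dots$. For $\re\zeta<r_0\cos\eta$, we obtain
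\[
\sum_\pm\int_{r_0}^\infty K(\zeta-re^{\pm i\eta})\omega(r)dr=0,\qquad
K(\zeta)=\frac{e^{k_0\zeta}}{1-e^{2\zeta}} .
\]
The poles of $K$ are simple and form the set $i\pi\mathbb Z$. Take
$\zeta=(r_0+w)e^{i\eta}$ with $w$ small. Only values of $r$ near $r_0$ can give a
singularity at $w=0$. The term with $+$ meets the pole $0$. The term with $-$
meets a pole only if $2r_0\sin\eta\in\pi\mathbb Z$. Separating the principal
parts, we find
\begin{equation}\label{eq:rot}
\Phi(w)=\gamma\,\Phi(we^{2i\eta})+B(w),\qquad
\Phi(w):=\int_0^1\frac{\omega(r_0+\rho)}{\rho-w}d\rho .
\end{equation}
Here $\gamma$ is a constant, possibly zero, and $B$ is holomorphic in a disc
$|w|<\varepsilon<1$. By analytic continuation, \eqref{eq:rot} holds in this disc
for $0<\arg w<2\pi-2\eta$.

The function $\Phi$ is bounded in the slit disc, since $\omega$ is smooth and
$\omega(r_0)=0$. Its jump across $(0,\varepsilon)$ is $2\pi i\,\omega(r_0+w)$.
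If $\gamma=0$, this jump vanishes. If $\gamma\ne0$, then \eqref{eq:rot} continues
$\Phi$ to the universal cover of the punctured disc, and $\Phi$ is bounded near
$0$ in every sector of finite opening. The function
$J(w)=\Phi(w)-\Phi(we^{2\pi i})$ satisfies $J(w)=\gamma J(we^{2i\eta})$, and
hence $J(w)=\gamma^{2n}J(we^{2\pi i})$. So $J$ is a complex power of $w$ times a
single-valued function, which is meromorphic at $0$ by the bound on $\Phi$. On
the other hand, $J(w)=2\pi i\,\omega(r_0+w)$ vanishes to infinite order as
$w\downarrow0$. Therefore $J=0$.

In both cases $\omega$ vanishes near $r_0$, which contradicts the choice of
$r_0$.
\end{proof}

\section{Auxiliary elliptic problem}\label{sec:ell}

Identity \eqref{eq:W} says that $(\LL-\lambda)W=f$ and $W|_\Gamma=F$. The
solution $W$ has no poles at the eigenvalues, and we show that this forces its
boundary value to decay.

\begin{prop}\label{pr:A}
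Assume {\rm(A)}, and let $u(\cdot,T)\in\GG^\sigma$ with $\sigma\ge1$. For every
$\phi$ in a dense subset of $L^2(\Gamma)$, we have
$|\langle F(\lambda),\phi\rangle|\le C\exp(-b\lambda^{1/(2\sigma)})$ for
$\lambda>0$.
\end{prop}

\begin{prop}\label{pr:B}
Assume {\rm(B$_\sigma$)} with $\sigma\ge1$. Let $g\in L^\infty(0,T;X)$ and
$u(\cdot,T)\in\GG^\sigma$. Then
$\|F(\lambda)\|\le C\exp(-b\lambda^{1/(2\sigma)})$ for $\lambda>0$.
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{pr:A}]
{\bf Step 1.}
We claim that, for every compact $K\subset\Omega$,
\begin{equation}\label{eq:in}
\|W(\lambda)\|_{L^2(K)}\le C\exp(-b|\lambda|^{1/(2\sigma)}),\qquad\re\lambda\ge0.
\end{equation}
Let $\lambda\in i\R$, $|\lambda|\ge1$, and let $\zeta=\sqrt{-\lambda}$, so that
$\re\zeta=\sqrt{|\lambda|/2}$. For $v\in L^2(K)$, put
\[
V=(L-\lambda)^{-1}v=\frac1\zeta\int_0^\infty e^{-\zeta s}\cos(s\sqrt L)v\,ds .
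\]
By finite speed of propagation, there are $s_0>0$ and a collar $O$ of $\Gamma$,
disjoint from $K$, on which $\cos(s\sqrt L)v=0$ for $0\le s\le s_0$. Since
$\LL V=\lambda V$ in $O$, the local $H^2$-estimate gives
\[
\|\dn V\|\le C|\lambda|\,\|V\|_{L^2(O)}\le Ce^{-b\sqrt{|\lambda|}}\|v\| .
\]
Also $\|V\|\le\|v\|$. Thus \eqref{eq:W} yields \eqref{eq:in} on the imaginary
axis. The claim follows from the Phragm\'en--Lindel\"of principle applied to
$\exp(b\lambda^{1/(2\sigma)})W(\lambda)|_K$, whose order is at most $1/2$.

\noindent{\bf Step 2.}
Let $(r,x')\in[0,r_1]\times\Gamma$ be boundary normal coordinates for the metric
$\mathbf a^{-1}$, and let $\varrho$ be the density of $dx$ in these coordinates.
Then
\[
\varrho^{1/2}\LL\varrho^{-1/2}=-\partial_r^2+Q(r),
\]
where $Q(r)$ is a differential operator on $\Gamma$ of order at most two, with
coefficients analytic in $(r,x')$. Let $|\cdot|_s$, $0<s\le s_1$, be the
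supremum norm on the $s$-neighbourhood of $\Gamma$ in its complexification. For
small $s_1$, Cauchy's estimates give
$|Q(r)\phi|_{s'}\le C(s-s')^{-2}|\phi|_s$ for holomorphic $\phi$ and $s'<s$.

Let $\phi$ be the restriction of a polynomial to $\Gamma$, and let $k>0$. Define
\[
v_0(r)=\frac{\sin kr}{k}\phi,\qquad
v_{l+1}(r)=\int_0^r\frac{\sin k(r-r')}{k}Q(r')v_l(r')dr' .
\]
We use $|\sin kr|\le kr$ and divide $[s_1/2,s_1]$ into $l$ equal parts. For
$l\ge1$ this gives
\[
|v_l(r)|_{s_1/2}\le(Cl^2)^l\frac{r^{2l+1}}{(2l+1)!}|\phi|_{s_1},\qquad
|\partial_rv_l(r)|_{s_1/2}\le(Cl^2)^l\frac{r^{2l}}{(2l)!}|\phi|_{s_1}.
\]
After decreasing $r_1$ independently of $k$, the series $v=\sum v_l$ converges
and is bounded in $C^1$ uniformly in $k$. It is smooth and solves
$(-\partial_r^2+Q-k^2)v=0$, with $v(0)=0$ and $\partial_rv(0)=\phi$.

Take $V=\chi(r)\varrho^{-1/2}v$, where the cut-off $\chi$ equals $1$ near $0$ and
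$0$ near $r_1$. Then $V\in\Dom(L)$. Both $V$ and $(L-k^2)V$ are bounded
uniformly in $k$, and the latter is supported in a fixed compact subset of
$\Omega$. Moreover $\dn V=\phi_*\phi$, where $\phi_*$ is a fixed continuous
function without zeros. Now \eqref{eq:W} and \eqref{eq:in} give the required
bound for $\langle F(k^2),\phi_*\phi\rangle$. The functions $\phi_*\phi$ are
dense in $L^2(\Gamma)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:B}]
We put $\lambda=k^2$ and regard $F$, $W$, $f$ as functions of $k=\xi+i\eta$ in
the sector $\Sigma=\{|\eta|\le\xi\}$. Let $\beta=1/\sigma\le1$.

\noindent{\bf Step 1.}
We first prove that
\begin{align}
\|F(\xi)\|&\le C_0\|W(\xi)\|+Ce^{-b\xi^\beta},&&\xi\ge1,\label{eq:I}\\
\|W(k)\|&\le C_0|\eta|^{-1/2}\|F(k)\|+Ce^{-b\xi^\beta},&&1\le|\eta|\le\xi.
\label{eq:II}
\end{align}
Let $k\in\Sigma$ with $\xi\ge1$. By \eqref{eq:lam} and \eqref{eq:W}, we have
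$W=\Lambda F+L^{-1}(k^2W+f)\in H^2(\Omega)$. Put $\NN=\|\dn W\|$. Multiplying
$(\LL-k^2)W=f$ by $\overline W$ and taking real and imaginary parts, we get
\begin{align}
\|W\|_{H^1}^2&\le C(\xi^2\|W\|^2+\NN\|F\|+\|f\|^2),\label{eq:e1}\\
\xi|\eta|\,\|W\|^2&\le\NN\|F\|+\|f\|^2\qquad\text{if }|\eta|\ge1.\label{eq:e2}
\end{align}
Choose $\mathbf m\in C^1(\overline\Omega;\R^d)$ with $\mathbf m=\mathbf a\nu$ on
$\Gamma$. On $\Gamma$, the expression
$(\mathbf a\nu\cdot\nu)(\mathbf a\nabla W\cdot\nabla\overline W)-|\dn W|^2$
depends only on the tangential gradient of $W$. Hence integration by parts gives
\begin{align*}
2\re\int_\Omega(\LL W)\,\mathbf m\cdot\nabla\overline W
&=-\NN^2+O\bigl(\|F\|_{H^1}^2+\|W\|_{H^1}^2\bigr),\\
2\re\int_\Omega k^2W\,\mathbf m\cdot\nabla\overline W
&=\re(k^2)\int_\Gamma(\mathbf a\nu\cdot\nu)|F|^2\\
&\qquad+O\bigl(\xi^2\|W\|^2+\xi|\eta|\,\|W\|\|W\|_{H^1}\bigr).
\end{align*}
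Note that $\re(k^2)\ge0$. Using the equation and \eqref{eq:e1}, we obtain
\begin{multline}\label{eq:rel}
\NN^2+\re(k^2)\|F\|^2\\
\le C\|F\|_{H^1}^2+C(1+|\eta|)\bigl(\xi^2\|W\|^2+\NN\|F\|+\|f\|^2\bigr).
\end{multline}
For $\eta=0$, this implies $\|F\|\le C(\|W\|+\xi^{-1}\|F\|_{H^1}+\|f\|)$. For
$|\eta|\ge1$, we insert \eqref{eq:e2} into \eqref{eq:rel} and find
\[
\NN\le C\xi\bigl(\|F\|+\xi^{-1}\|F\|_{H^1}+\|f\|\bigr).
\]
Then \eqref{eq:e2} gives
$|\eta|^{1/2}\|W\|\le C(\|F\|+\xi^{-1}\|F\|_{H^1}+\|f\|)$. Finally, $F$ is
bounded in $X$ by \eqref{eq:ml1}. Applying \eqref{eq:B} with $R=\varepsilon\xi$
and a small fixed $\varepsilon$, we obtain \eqref{eq:I} and \eqref{eq:II}.

\noindent{\bf Step 2.}
We combine these inequalities by the maximum principle. Fix $R\ge1$ with
$C_0^2R^{-1/2}\le1/4$. Then fix $0<\delta\le b/2$ with $e^{2\delta R}\le2$, where
$b$ is the constant in \eqref{eq:I} and \eqref{eq:II}. For $M\ge1$, put
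\[
q(k)=(e^{-i\pi/4}k)^\beta,\qquad p(k)=\frac{i\delta q(k)}{1+q(k)/M}.
\]
Since $\re q\ge0$ on $\Sigma$, we have $|p|\le\delta\min\{|k|^\beta,M\}$ there,
and $|p'|\le\delta$ for $|k|\ge1$. Also $\re p=0$ on $\arg k=\pi/4$. Let
\[
\mu=\sup_{\xi\ge0}\|F(\xi)\|e^{\re p(\xi)}<\infty .
\]
The constants below do not depend on $M$.

Apply the maximum principle to the bounded function $Fe^{p}$ in the upper half
of $\Sigma$, and to $F(k)\exp\overline{p(\bar k)}$ in the lower half. This gives
$\|F(\xi\pm iR)\|e^{\re p(\xi+iR)}\le\mu+C$ for $\xi\ge R$. By the bound on $p'$,
\[
\|Fe^p\|\le2(\mu+C)\qquad\text{for }\xi\ge R,\ \eta=\pm R.
\]
By \eqref{eq:II}, we have $\|We^p\|\le2C_0R^{-1/2}\mu+C$ on these two half-lines.
The same bound holds on the segment $\xi=R$, $|\eta|\le R$, and hence in the
enclosed half-strip. Now \eqref{eq:I} gives $\mu\le\mu/2+C$, so $\mu\le C$. As
$M\to\infty$, $\re p(\xi)$ tends to $\delta\xi^\beta\sin(\beta\pi/4)$, and the
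assertion follows.
\end{proof}

\section{Construction of scalar controls}\label{sec:con}

\begin{prop}\label{pr:one}
For every $\kappa<\kappa_\alpha$, there is a real function $h\not\equiv0$ on
$(0,T)$ such that
\[
|h(t)|\le C\exp(-bt^{-\kappa}),\qquad
|F_h(\lambda)|\le C\exp(-b\lambda^{1/(2\sigma_\alpha)}),\quad\lambda>0.
\]
\end{prop}

In the next statement, $M_k$ stands for a bound of the form
$C^{1+k}(1+k)^{\gamma k}$ with some $\gamma<2$.

\begin{prop}\label{pr:fam}
{\rm(i)} Let $\alpha=1/n$ and $\kappa<\kappa_\alpha$. There are real functions
$h_k$, $k\ge0$, on $(0,T)$ such that $F_{h_0}>0$ on $(0,\infty)$ and
\[
F_{h_k}(\lambda)=\lambda^kF_{h_0}(\lambda),\qquad
|h_k(t)|\le M_k\exp(-bt^{-\kappa}).
\]

{\rm(ii)} Let $0<\alpha<1$ and $N\in\N$. There are real functions $h_k^i$,
$k\ge0$, $0\le i\le N$, on $(0,T)$ such that the $F_{h_0^i}$ are linearly
independent and
\[
F_{h_k^i}(\lambda)=\lambda^kF_{h_0^i}(\lambda),\qquad
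\Bigl|h_k^i(t)-\sum_{l=1}^Nc_l\beta_{kl}^it^l\Bigr|\le M_kt^N .
\]
Here $c_l$ and $\beta_{kl}^i$ are constants, $|\beta_{kl}^i|\le M_k$ and
$\beta_{0l}^i=\delta_{il}$.
\end{prop}

We prescribe the Mellin transforms of these functions. For $0\le a<1$, put
\[
P_a(z)=\frac{\Gamma(1-az)}{\Gamma(1-z)}
=\frac{a\sin\pi z}{\sin\pi az}\cdot\frac{\Gamma(1+z)}{\Gamma(1+az)},
\]
where $a/\sin\pi az$ means $1/(\pi z)$ if $a=0$. The poles of $P_a$ are simple
and lie among the points $l/a$, $l\ge1$. There are none if $a=0$ or $1/a\in\N$.
We apply \eqref{eq:st} to the first expression for $x\le0$ and to the second for
$x\ge0$. At distance at least $1/2$ from the poles, this gives
\begin{equation}\label{eq:P}
|P_a(z)|\le C^{1+|x|}(1+|z|)^{(1-a)x}e^{\pi(1-a)|y|/2}.
\end{equation}
The following lemma provides a factor which cancels the growth in $y$.

\begin{lem}\label{le:A}
Let $0\le a<1$ and $0<\vartheta<1$. There is a positive measure $\mu\ne0$ on
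$(0,\infty)$ such that $A_0(z)=\int r^zd\mu(r)$ is entire and
\[
|A_0(z)|\le C^{1+|x|}(1+|z|)^{(1-a)|x|+1}e^{-\pi(1-a)|y|/2-|y|^\vartheta}.
\]
\end{lem}

\begin{proof}[\bf Proof]
Choose $\chi\ge0$, $\chi\not\equiv0$, supported in $[-1,1]$ and of Gevrey order
in $(1,1/\vartheta)$. Set
\[
A_0(z)=\int_\R e^{zs}\chi(s)ds\cdot\int_\R e^{(1-a)zs-\cosh s}ds .
\]
This is the two-sided Laplace transform of a convolution of positive measures,
so it has the stated form. The first factor is $O(e^{|x|-|y|^\vartheta})$. In the
second, move the path to $\im s=\pm(\pi/2-\delta)$, with the sign of $y$ and
$\delta=(1+|x|)/(1+|z|)$. On the new path,
$\re\cosh s\ge\delta e^{|\re s|}/4$. With $\ell=(1-a)|x|$, the second factor is
therefore at most
\[
2e^{-(1-a)(\pi/2-\delta)|y|}(4/\delta)^{\ell+1}\Gamma(\ell+1).
\]
It remains to use $\delta|y|\le1+|x|$ and $\Gamma(\ell+1)\le(1+|x|)^{\ell+1}$.
\end{proof}

\begin{proof}[\bf Proof of Propositions \ref{pr:one} and \ref{pr:fam}]
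{\bf Step 1.}
Let $A(z)=\tau^zA_0(z)$ with $\tau>0$, and let $p$ be a real polynomial. For
$k\ge0$ and $t>0$, define
\begin{gather*}
H_k(z)=P_a(z)\,(z+1)\cdots(z+k)\,p(z+k)A(z+k),\\
h_k(t)=\frac{\alpha}{2\pi i}\int_{\re z=0}H_k(z)t^{\alpha z}dz .
\end{gather*}
Each $h_k$ is real and bounded. For $x\le-k$, \eqref{eq:P} and Lemma \ref{le:A}
give
\[
|H_k(z)|\le C_{k,p,\tau}(C_*/\tau)^{|x|}(1+|z|)^{k+1+\deg p}e^{-|y|^\vartheta},
\]
where $C_*$ does not depend on $k$, $p$ and $\tau$. Fix $\tau>C_*T^{-\alpha}$.
Moving the line of integration to the left, we see that $h_k(t)=0$ for $t\ge T$.
By Fourier inversion, $H_k$ is the transform $H$ of $h_k$ in $x<0$.

Now let $x\ge0$, and suppose that the line $\re z=x$ stays at distance at least
$1/2$ from the poles. The same estimates give
\[
|H_k(z)|\le C^{1+k+x}(1+k+|z|)^{(2-a)k+2(1-a)x+1+\deg p}e^{-|y|^\vartheta}.
\]
We integrate in $y$ and use $(s+s')^{s+s'}\le2^{s+s'}s^s{s'}^{s'}$. This yields
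\begin{equation}\label{eq:Hk}
\int_\R|H_k(x+iy)|dy
\le C^{1+k+x}(1+k)^{(2-a)k/\vartheta}(1+x)^{2(1-a)x/\vartheta}.
\end{equation}
If $a=1/n$, including $a=0$ for irrational $\alpha$, there are no poles. We may
then move the line to any $x\ge0$ and minimize over $x$, which gives
\begin{equation}\label{eq:hk}
|h_k(t)|\le C^{1+k}(1+k)^{(2-a)k/\vartheta}\exp(-bt^{-\vartheta\kappa_\alpha}).
\end{equation}

\noindent{\bf Step 2.}
To prove Proposition \ref{pr:one}, take $a=1/n$, $p=1$,
$\vartheta=\kappa/\kappa_\alpha$ and $h=h_0$. The first bound is \eqref{eq:hk}.
By \eqref{eq:mel},
\[
\widetilde F(z)=\frac{\sin\pi\alpha z}{S(z)}\cdot
\frac{\Gamma(1+\alpha z)\Gamma(1+z)}{\Gamma(1+z/n)}A(z).
\]
The first quotient is entire and is $O(e^{\pi(\alpha-1/n)|y|})$. So
$\widetilde F$ extends holomorphically to $x>-1$, with exponential decay as
$|y|\to\infty$ in vertical strips. For $x\ge0$,
\[
|\widetilde F(z)|\le C^{1+x}(1+|z|)^{2\sigma_\alpha x+2}e^{-\pi(1-\alpha/2)|y|}.
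\]
Mellin inversion gives
$|F_h(\lambda)|\le C^{1+x}(1+x)^{2\sigma_\alpha x}\lambda^{-1-x}$ for all
$x\ge0$. Minimizing over $x$ proves the second bound.

\noindent{\bf Step 3.}
To prove Proposition \ref{pr:fam}, take $a=\alpha$ and $\vartheta>1-\alpha/2$, so
that $\gamma=(2-\alpha)/\vartheta<2$. By \eqref{eq:mel}, the Mellin transform of
$F_{h_k}$ is $\alpha\Gamma(1+z+k)\,p(z+k)A(z+k)$. Hence
$F_{h_k}=\lambda^kF_{h_0}$.

For (i), take $p=1$ and require also $\vartheta\ge\kappa/\kappa_\alpha$. The bound
on $h_k$ follows from \eqref{eq:hk}. Moreover
\[
F_{h_0}(\lambda)=\alpha\int(\tau r)^{-1}e^{-\lambda/(\tau r)}d\mu(r)>0,
\]
because both sides have the Mellin transform $\alpha\Gamma(1+z)A(z)$.

For (ii), note that $A>0$ on $\R$. Choose real polynomials $p_0,\dots,p_N$ with
$(p_iA)(l/\alpha)=\delta_{il}$ for $0\le i,l\le N$, and let $h_k^i$ correspond to
$p=p_i$. The $F_{h_0^i}$ are linearly independent, since the $p_i$ are. Move the
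line of integration to $x=(N+1/2)/\alpha$ and use \eqref{eq:Hk}. The residues
give the required expansion, with
$c_l=-\alpha\operatorname{Res}_{l/\alpha}P_\alpha$ and
\[
\beta_{kl}^i=(l/\alpha+1)\cdots(l/\alpha+k)\,(p_iA)(l/\alpha+k).
\]
The bound on $\beta_{kl}^i$ follows from Lemma \ref{le:A}.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\begin{proof}[\bf Proof of Theorems \ref{th:gev} and \ref{th:rate}]
{\bf Step 1.}
We prove non-existence. For $\phi\in L^2(\Gamma)$, put
$h(t)=\langle g(\cdot,T-t),\phi\rangle$, so that $F_h=\langle F,\phi\rangle$.

Let $g\in L^\infty(0,T;X)$ be flat, with $u(\cdot,T)\in\GG^\sigma$ and
$1\le\sigma<\sigma_\alpha$. By Proposition \ref{pr:A} or \ref{pr:B}, case (a) of
Proposition \ref{pr:uni} applies for a dense set of $\phi$. Hence $g=0$.

Let $g$ have rate $\kappa\ge\kappa_\alpha$, with $u(\cdot,T)\in\Dom(L^\infty)$.
By Proposition \ref{pr:rep}(i), case (b) of Proposition \ref{pr:uni} applies for
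every $\phi$. Again $g=0$.

\noindent{\bf Step 2.}
For existence, take $g(\cdot,t)=h(T-t)\phi$. Here $h$ is given by Proposition
\ref{pr:one}, and $\phi\ne0$ lies in $X$ or in $L^2(\Gamma_0)$, respectively.
This control has any prescribed rate $\kappa<\kappa_\alpha$, and so it is flat. By
\eqref{eq:fin} and \eqref{eq:weyl}, its final state belongs to
$\GG^{\sigma_\alpha}$. This space is contained in $\Dom(L^\infty)$ and in
$\GG^\sigma$ for $\sigma\ge\sigma_\alpha$.

The last assertion of Theorem \ref{th:gev} follows by linearity, since
$\EE\subset\GG^\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:ex}]
{\bf Step 1.}
Let $\CC(\lambda)=\sum\lambda^k\CC_k$ be given by Proposition \ref{pr:app}. Define
operators on $L^2(\Gamma_0)$ by
\[
\Theta(\lambda)=I+\lambda\,\CC(\lambda)\Lambda=\sum_{k\ge0}\lambda^k\Theta_k .
\]
Then $\Theta_0=I$. For $k\ge1$ the operator $\Theta_k$ is compact, because
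$\Lambda$ is compact from $L^2(\Gamma)$ to $L^2(\Omega)$. The series
$\sum M_k\|\CC_k\|$ and $\sum M_k\|\Theta_k\|$ converge. By \eqref{eq:lam}, for
all $j$ and $\phi\in L^2(\Gamma_0)$,
\begin{equation}\label{eq:th}
\langle\Theta(\lambda_j)\phi,\dn\varphi_j\rangle
=\langle\phi,\dn\varphi_j\rangle+\lambda_j(\Lambda\phi,\varphi_j)=0 .
\end{equation}

\noindent{\bf Step 2.}
We prove (i), with $h_k$ from Proposition \ref{pr:fam}(i). If $u_1\ne0$, put
\[
w=-F_{h_0}(L)^{-1}u_1\in\EE,\qquad g(\cdot,T-t)=\sum_kh_k(t)\,\CC_kw .
\]
This control has rate $\kappa$, and $F(\lambda)=F_{h_0}(\lambda)\CC(\lambda)w$.
So \eqref{eq:fin} gives $u(\cdot,T)=u_1$.

If $u_1=0$, take $g(\cdot,T-t)=\sum_kh_k(t)\Theta_k\phi$ with $\phi\ne0$. This
control also has rate $\kappa$. The function
$F(\lambda)=F_{h_0}(\lambda)\Theta(\lambda)\phi$ is non-zero for small
$\lambda>0$, while $u(\cdot,T)=0$ by \eqref{eq:th}.

\noindent{\bf Step 3.}
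We prove (ii), with $h_k^i$ from Proposition \ref{pr:fam}(ii). For
$\boldsymbol\phi=(\phi_0,\dots,\phi_N)$ in $L^2(\Gamma_0)^{N+1}$, put
\[
g(\cdot,T-t)=\sum_{i,k}h_k^i(t)\Theta_k\phi_i,\qquad
B_l\boldsymbol\phi=\sum_{i,k}\beta_{kl}^i\Theta_k\phi_i,\quad1\le l\le N.
\]
Then $F(\lambda)=\Theta(\lambda)\sum_iF_{h_0^i}(\lambda)\phi_i$, and
$u(\cdot,T)=0$ by \eqref{eq:th}. The operator $\Theta(\lambda)$ is invertible near
$0$, and the entire functions $F_{h_0^i}$ are linearly independent. Hence
$g\ne0$ whenever $\boldsymbol\phi\ne0$.

If $B_1\boldsymbol\phi=\dots=B_N\boldsymbol\phi=0$, then
$\|g(\cdot,t)\|\le C(T-t)^N$. To find such a $\boldsymbol\phi\ne0$, observe that
\[
\boldsymbol\phi\mapsto(\phi_0,B_1\boldsymbol\phi,\dots,B_N\boldsymbol\phi)
\]
is the identity plus a compact operator. If it has a non-trivial kernel, we take
$\boldsymbol\phi$ in the kernel. Otherwise it is onto by the Fredholm
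alternative, and we take the preimage of $(\phi,0,\dots,0)$ with $\phi\ne0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:int}]
The case $1/\alpha\in\N$ is contained in Theorem \ref{th:ex}(i), and the case
$2/\alpha\notin\N$ in Theorem \ref{th:gev}. Let $\alpha=2/n$ with $n$ odd, and let
$g$ be flat with $u(\cdot,T)\in\EE$. Put $h_\pm(t)=g(0,T-t)\pm g(\pi,T-t)$. Since
$\varphi_j=\sqrt{2/\pi}\sin jx$, formula \eqref{eq:fin} shows that
$F_{h_+}(j^2)=0$ for large odd $j$, and $F_{h_-}(j^2)=0$ for large even $j$.
Proposition \ref{pr:rep}(i) and case (c) of Proposition \ref{pr:uni} give
$h_\pm=0$, that is, $g=0$.
\end{proof}

\appendix
\section{An interpolation problem for the eigenfunctions}

Here $\Gamma$, $\mathbf a$ and $c$ are of class $C^\infty$. We use the
interpolation inequality of Lebeau and Robbiano \cite[Section 3]{lr}; see
\cite{llr} for the underlying Carleman estimates for general second order
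elliptic operators. It provides $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:lr}
\|U\|_{L^2(\Omega\times(-1,1))}
\le C\|U\|_{H^1(\Omega\times(-2,2))}^{1-\theta}
\|\dn U\|_{L^2(\Gamma_0\times(-1,1))}^\theta
\end{equation}
for every $U\in C^\infty(\overline\Omega\times[-2,2])$ which solves
$(-\partial_s^2+\LL)U=0$ and vanishes on $\Gamma\times(-2,2)$.

\begin{prop}\label{pr:app}
There are bounded operators $\CC_k:L^2(\Omega)\to L^2(\Gamma_0)$, $k\ge0$, with
$\|\CC_k\|\le C_\gamma^{1+k}(1+k)^{-\gamma k}$ for every $\gamma<2$, such that
$\CC(\lambda)=\sum\lambda^k\CC_k$ satisfies
\[
\langle\CC(\lambda_j)w,\dn\varphi_j\rangle=(w,\varphi_j),
\qquad w\in L^2(\Omega),\ j\ge1.
\]
\end{prop}

\begin{proof}[\bf Proof]
For $v\in\EE$ and $l\ge0$, put $U(s)=\cosh(s\sqrt L)v$, $I_l=(3l-1,3l+1)$ and
\[
a_l=\|e^{3l\sqrt L}v\|,\qquad b_l=\|\dn U\|_{L^2(\Gamma_0\times I_l)}.
\]
We apply \eqref{eq:lr} to $U(\cdot+3l)$ and then use Young's inequality. For every
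$\varepsilon>0$,
\[
a_l\le Ca_{l+1}^{1-\theta}b_l^\theta
\le\varepsilon a_{l+1}+C\varepsilon^{-(1-\theta)/\theta}b_l .
\]
Define $q>1$ by $(q-1)(1-\theta)/\theta=1/2$. Let $\rho_l=\exp(-q^l)$ and take
$\varepsilon=\rho_{l+1}/\rho_l$. Then
\[
\rho_la_l-\rho_{l+1}a_{l+1}\le C\rho_l^{1/2}b_l .
\]
Since $v$ is a finite sum, $\rho_la_l\to0$. Summation over $l$ and the
Cauchy--Schwarz inequality give
\[
\|v\|^2\le C\int_\R\rho(s)\|\dn U(s)\|_{L^2(\Gamma_0)}^2ds,\qquad
\rho=\sum_{l\ge0}\rho_l^{1/2}\mathbf 1_{I_l}.
\]
Hence $\dn U|_{\Gamma_0}\mapsto v$ extends to a bounded operator $\mathcal R$ from
$L^2(\rho\,ds;L^2(\Gamma_0))$ to $L^2(\Omega)$. With its transpose $\mathcal R^t$,
we set
\[
\CC(\lambda)w=\int_\R\cosh(s\sqrt\lambda)\,(\mathcal R^tw)(s)\rho(s)ds .
\]
The choice $v=\varphi_j$ gives the required identity. The weight $\rho$ decays
faster than $e^{-|s|^p}$ for every $p$. Therefore, for every $\varepsilon>0$,
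\[
\|\CC_k\|\le\frac{C}{(2k)!}\Bigl(\int_\R s^{4k}\rho(s)ds\Bigr)^{1/2}
\le\frac{C_\varepsilon^{1+k}(1+k)^{\varepsilon k}}{(2k)!},
\]
which proves the bound on $\CC_k$.
\end{proof}

\end{document}
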